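\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mdframed,natbib,xcolor}
\usepackage[parfill]{parskip}
\usepackage[margin=0.9in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Ent}{\mathbb{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Regret}{\overline{\mathrm{Regret}}}
\newenvironment{summary}{\begin{mdframed}[backgroundcolor=black!10,linewidth=0pt]\subsection*{Summary}}{\end{mdframed}}

\title{Low-Noise Continual Regression as \\ Paging over Subspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent with limited capacity must keep deciding what to forget, and so its regret persists. Kumar et al.\ posed the design of such an agent as maximization of average reward under a bound on the information in its state. We solve this problem, to first order as the label noise $\sigma$ vanishes, for Gaussian linear regression under log-loss with finitely many known tasks. The tasks may share features in any way and may arrive according to any stationary process.

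With capacity $k\ln(1/\sigma)$, the least average regret of any agent is $(\cR(k)+o(1))\ln(1/\sigma)$. Here $\cR(k)$ is the optimal miss rate of an online paging problem in which the cache is a subspace. A parallel formula holds when the number of states is bounded. Both follow from a linearization theorem: every agent, however nonlinear, is matched to first order on every task sequence by one that stores linear functions of the parameter at mixed precisions.

The solution identifies what an agent should learn about. Under an entropy or mutual information constraint, there is a canonical family of time-varying learning targets, nested across capacities, and tracking them is optimal to first order. We bound $\cR$ from both sides by the learning curve, compute it for periodic schedules, and determine when a static environment rewards perpetual adaptation at this order.
\end{abstract}

\section{Introduction}

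What should a continual learning agent remember? Consider a robot that moves among the rooms of a large building and predicts its sensor readings. Some of the quantities that govern the readings belong to one room, and others are shared. If the robot cannot store them all, it could settle on one summary of the building. It could also keep learning about its present surroundings and forgetting them later. Or it could store an elaborate code that is useless on its own but becomes useful once the next few readings arrive. We would like to know which design is best and how much regret it incurs.

\citet{kumar} made this question precise. They argue that limited computation limits the information held in the agent state, and they ask for the agent that maximizes average reward at a given information capacity. They observe that regret then persists, and that an agent may need to track a moving learning target even if the world is fixed, as \citet{sutton} had suggested. They also point out that the right target is often unclear and should depend on the constraint. Their analysis decomposes the error of a given agent and works out small examples. It leaves the optimal agent and its regret undetermined.

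The difficulty is that the agent state is an arbitrary code, rewritten at each timestep before future tasks are known. Linear data need not make linear codes optimal in problems with many stages. In network coding, for instance, linear codes are insufficient \citep{dfz}.

We show that under log-loss they do suffice, to first order at low noise. Our setting is Gaussian linear regression with finitely many known tasks, which may overlap arbitrarily. The main results are as follows.
\begin{enumerate}
\item For every stationary task process, we find the first-order trade-off between regret and capacity. Capacity may be measured by mutual information, by entropy, or by the number of states (Theorem~\ref{th:main}).
\item Every agent has a linear counterpart that is as good to first order on every task sequence (Theorem~\ref{th:linear}). For a static parameter, a counterpart that is as good in expectation exists even if actions steer the tasks (Theorem~\ref{th:control}).
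\item Under the first two measures of capacity, one ranking of knowledge determines what to retain at all capacities (Theorem~\ref{th:target}). The learning curve determines the trade-off up to a factor $e/(e-1)$ in capacity and regret, and exactly for periodic schedules (Theorem~\ref{th:curve}).
\end{enumerate}
All limits are taken with the dimension, the tasks and their law held fixed. In this regime, remembering which tasks recently occurred is cheap, and remembering what they revealed is expensive.

The closest work on this objective is that of \citet{wen}, who study linear-Gaussian prediction with squared error and a mutual information constraint. They solve a relaxation without incremental updates and give conditions under which its solution can be updated incrementally. Their results hold at fixed noise and concern another loss, so ours do not subsume them. In our setting the need to update incrementally is binding, and memory can be counted in physical bits. \citet{lanzillotta} use the objective to compare retention with adaptation. \citet{evron} analyze forgetting by a particular algorithm in continual linear regression, while \citet{chen} and \citet{xu} bound the memory needed to preserve performance on past tasks. \citet{wang} characterize a single round of caching, with closed forms for independent or nested data. \citet{lnw} show that linear sketches are nearly universal in a different model, that of worst-case turnstile streams. With orthogonal features, our paging problem is a form of classical paging \citep{belady,kpr}. We know of no earlier result that proves linear agents optimal for overlapping tasks in an unpredictable order.

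Section~\ref{sec:law} states the regret--capacity law, and Section~\ref{sec:linear} proves it. Section~\ref{sec:target} describes the optimal learning target. Section~\ref{sec:cases} presents case studies.

\section{A Regret--Capacity Law}\label{sec:law}

\subsection{Continual Regression}

Let $\cX$ be a finite set of \emph{tasks}. Each task $x$ comes with known matrices $\Phi_x\in\R^{q\times d}$ and $F_x,G_x\in\R^{d\times d}$, where $F_xF_x^\top+G_xG_x^\top=I$. At timestep $t$, the agent sees a task $X_t$, issues a predictive density $P_t$, and then sees a label $Y_{t+1}$. Labels and parameters follow
$$Y_{t+1}=\Phi_{X_t}\theta_t+\sigma W_{t+1},\qquad \theta_{t+1}=F_{X_t}\theta_t+G_{X_t}V_{t+1}.$$
The vectors $\theta_0,W_t,V_t$ are independent and standard Gaussian. Except in Section~\ref{sec:control}, the tasks are independent of them. Thus $\theta_t$ is standard Gaussian given any task sequence.

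We call the parameter \emph{static}, and write $\theta$, if $F_x=I$ and $G_x=0$ for all $x$. If instead $F_x$ is an orthogonal projection and $G_x=I-F_x$, then task $x$ causes part of the parameter to be redrawn. Throughout, $\sigma<1/e$ and
$$\ell=\ln(1/\sigma),$$
which is roughly the number of nats in one real number stored to the accuracy of the noise.

\subsection{Agent State and Capacity}

An agent starts from a state $U_0$ that is independent of the environment and operates according to
$$P_t=\pi_t(U_t,X_t),\qquad U_{t+1}\sim\psi_t(\cdot\,|\,U_t,X_t,Y_{t+1}).$$
The maps are arbitrary, and states lie in standard Borel spaces. In \citet{kumar}, the next input arrives along with the current label. That convention is covered by treating the pair $(X_t,X_{t+1})$ as the task.

We measure regret against a predictor that knows $\theta_t$:
$$\rho_t=\E\left[\ln\frac{p(Y_{t+1}|\theta_t,X_t)}{P_t(Y_{t+1})}\right],\qquad \Regret=\limsup_{n\to\infty}\frac1n\sum_{t<n}\rho_t.$$
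With rewards $\ln P_t(Y_{t+1})$, average reward equals $-\frac q2\ln(2\pi e\sigma^2)-\Regret$. Writing $h$ for differential entropy,
\begin{equation}\label{eq:regret}
\rho_t\ \ge\ h(Y_{t+1}|U_t,X_t)-h(\sigma W_{t+1})\ =\ \I(Y_{t+1};\theta_t|U_t,X_t).
\end{equation}

Let $H_t=(X_{0:t-1},Y_{1:t})$. We consider three constraints, each stronger than the one before:
$$\underbrace{\sup_t\I(U_t;H_t)\le C}_{\text{mutual information}},\qquad \underbrace{\sup_t\Ent(U_t)\le C}_{\text{entropy}},\qquad \underbrace{\text{at most }e^C\text{ states}}_{\text{physical}}.$$

\subsection{Subspace Paging}

Think of a subspace $S\subseteq\R^d$ as the set of $w$ for which $w^\top\theta_t$ is known. Task $x$ reveals the row space $L_x$ of $\Phi_x$. Define
$$\mu_x(S)=\dim(S+L_x)-\dim S,\qquad D_x(S)=\{w: G_x^\top w=0,\ F_x^\top w\in S\}.$$
The first quantity counts \emph{misses}, the revealed dimensions that were not known. It is nonincreasing in $S$. The second is what knowledge of $S$ determines about the next parameter. For a static parameter, $D_x(S)=S$.

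A \emph{subspace policy} assigns a subspace $S_v$ to each finite task string $v$, with
$$S_\emptyset=0,\qquad S_{vx}\subseteq D_x(S_v+L_x).$$
We write $S_t$ for its value at $v=X_{0:t-1}$.

An agent can also store different directions at different precisions. A \emph{graded policy} is a collection of subspace policies $S(u)$, $u\in(0,1]$, such that each $S_v(u)$ is nonincreasing and left-continuous in $u$. We interpret $S_t(u)$ as what is known to accuracy $\sigma^u$. Its size and misses are
$$k_t=\int_0^1\dim S_t(u)\,du,\qquad m_t=\int_0^1\mu_{X_t}(S_t(u))\,du.$$
Let $\bar k=\limsup_n\frac1n\sum_{t<n}\E[k_t]$, and define $\bar m$ likewise. Taking infima over graded policies, let
$$\cR(k)=\inf\{\bar m:\bar k\le k\},\qquad \cR_{\rm phys}(k)=\inf\{\bar m: k_t\le k\text{ for all $t$ and all task sequences}\}.$$

\begin{theorem}\label{th:main}
{\bf (regret--capacity law)} Fix the task matrices, a stationary task process and $k>0$. Let $C=k\ell$. Under the mutual information constraint, and also under the entropy constraint,
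$$\lim_{\sigma\to0}\ \frac1\ell\inf_{\text{agents}}\Regret=\cR(k).$$
Under the physical constraint, the limit is $\cR_{\rm phys}(k)$.
\end{theorem}

At this resolution, a direction that receives any fresh noise is lost entirely. The theorem is therefore informative when parts of the parameter persist, as they do when it is static or occasionally redrawn.

\begin{summary}
\begin{itemize}
\item A {\bf subspace policy} decides online which linear functions of the parameter to retain. A {\bf graded policy} also assigns them precisions.
\item To first order at low noise, optimal regret is $\ell$ times the optimal {\bf miss rate}.
\item Information capacity bounds the average size of the policy. Physical capacity bounds its largest size.
\end{itemize}
\end{summary}

\section{Every Agent Has a Linear Counterpart}\label{sec:linear}

The proof runs an agent along all possible task sequences at once. The resulting states are partially ordered by how much they reveal. We replace them by subspaces in a way that preserves both this order and the amount of information. The subspaces may acquire knowledge before the labels have supplied it. We then show that under log-loss this early acquisition confers no advantage.

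\subsection{From Information to Subspaces}

Let $\mathcal N$ be a finite partially ordered set. A \emph{family} $R$ assigns to each $a\in\mathcal N$ a subspace $R_a\subseteq\R^N$, with $R_a\subseteq R_b$ whenever $a\le b$. Families are closed under pointwise sums and intersections. Write $\dim R=(\dim R_a)_{a\in\mathcal N}$. For families $A\subseteq B$, define the polytope
$$\Pi(A,B)=\mathrm{conv}\{\dim R-\dim A:\ R\text{ is a family},\ A\subseteq R\subseteq B\}.$$
Call a collection $(f_a)$ of real functions on subspaces \emph{admissible} if
\begin{align}
0\le f_a(S')-f_a(S)&\le\dim S'-\dim S&&\text{for all }S\subseteq S',\label{eq:adm1}\\
f_a(S)-f_a(S\cap S')&\le f_b(S+S')-f_b(S')&&\text{for all }S,S'\text{ and }a<b.\label{eq:adm2}
\end{align}
Let $z(A,B)$ be the vector with coordinates $f_a(B_a)-f_a(A_a)$.

The next lemma is the heart of the argument. Its proof adapts the induction on critical subspaces used for Brascamp--Lieb inequalities \citep{cll,bcct}. In representation theory, $\Pi$ is known as a Harder--Narasimhan polytope \citep{bkt}.

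\begin{lemma}\label{le:polytope}
If $(f_a)$ is admissible, then $z(A,B)\in\Pi(A,B)$. Moreover, every point of $\Pi(A,B)$ is a convex combination of the vectors $\dim R-\dim A$ over a finite chain of families between $A$ and $B$.
\end{lemma}
\begin{proof}
Let $n=\dim B-\dim A$ and $J=\{a:n_a>0\}$. We use induction on $\sum_an_a$. Both $z=z(A,B)$ and $\Pi=\Pi(A,B)$ lie in $\R^J$. If $|J|\le1$, then $z\in\Pi$ by \eqref{eq:adm1}. So assume $|J|\ge2$.

Taking $R=B$ on an upward closed set and $R=A$ elsewhere gives a family. Enlarging that set one element at a time shows that $\Pi$ has full dimension in $\R^J$. It therefore suffices to verify each facet inequality $\langle y,\cdot\rangle\le c$ at $z$. There are two cases.

\emph{Case 1: the facet contains $\dim R-\dim A$ for a family $R$ strictly between $A$ and $B$.} Both $\Pi(A,R)$ and $(\dim R-\dim A)+\Pi(R,B)$ are contained in $\Pi$. Hence $\langle y,\cdot\rangle\le c$ on $\Pi(A,R)$, and $\langle y,\cdot\rangle\le0$ on $\Pi(R,B)$. Since $z=z(A,R)+z(R,B)$, the induction hypothesis gives $\langle y,z\rangle\le c$.

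\emph{Case 2: every vertex of the facet is $0$ or $n$.} A facet has at least $|J|$ vertices. So $J=\{a,b\}$, and the facet is the segment from $0$ to $n$. Choose the labels so that $b\not\le a$. The upward closed set generated by $b$ gives the point $(0,n_b)\in\Pi$. The inequality to be verified is thus
$$z_a/n_a\le z_b/n_b.$$
Take any $e\in B_a\setminus A_a$, and adjoin $e$ to $A_{a'}$ for every $a'\ge a$. This gives a point of $\Pi$ whose $a$-coordinate is $1$ and whose $b$-coordinate is $0$ or $1$. The facet inequality forces the latter to be $1$. It follows that $a<b$, that $e\notin A_b$, and that $n_b\le n_a$. As $e$ was arbitrary, $B_a\cap A_b=A_a$. Now \eqref{eq:adm2} and \eqref{eq:adm1} give
$$0\le z_a\le f_b(B_a+A_b)-f_b(A_b)\le z_b.$$
Together with $n_b\le n_a$, this proves the inequality.

For the second claim, note that there are finitely many dimension vectors. Among distributions on them with the required mean, choose one that maximizes the expectation of $(\sum_a\dim R_a)^2$. Pick one family for each vector in its support. Suppose two of these, $R$ and $R'$, are incomparable. Move equal mass from them to $R+R'$ and $R\cap R'$. This preserves the mean and strictly increases the expectation, a contradiction.
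\end{proof}

Normalized mutual informations become admissible as $\sigma\to0$. This gives the following form of the lemma, which is proved in Appendix~\ref{app:limit}.

\begin{lemma}\label{le:limit}
Fix $\mathcal N$, families $A\subseteq B$, and $\kappa,\eta>0$. There is a $\sigma_0>0$ such that the following holds for all $\sigma<\sigma_0$. Let $\xi\in\R^N$ have density at most $\kappa$ times the standard Gaussian density. Let $(Z_a)$ be random variables with $\I(\xi;Z_a|Z_b)\le\kappa$ whenever $a<b$. Let $\zeta$ be an independent standard Gaussian vector, let $[S]$ be the orthogonal projection of $\hat\xi=\xi+\sigma\zeta$ onto $S$, and put $f_a(S)=\I(Z_a;[S])/\ell$. Then there are families $A\subseteq\tilde R(u)\subseteq B$, nonincreasing and left-continuous in $u\in(0,1]$, such that for all $a$,
$$\left|\int_0^1\dim\tilde R_a(u)\,du-\dim A_a-\big(f_a(B_a)-f_a(A_a)\big)\right|\le\eta.$$
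\end{lemma}

\subsection{Early Acquisition Does Not Help}

A \emph{plan} assigns a subspace $R_v\subseteq\R^d$ to each task string, subject only to $R_{vx}\subseteq\ker G_x^\top$. A plan may thus acquire directions that were never revealed. It pays for them through its \emph{charge}
$$\gamma_{v,x}(R)=\dim(R_v+L_x+F_x^\top R_{vx})-\dim R_v.$$
Every subspace policy is a plan, and its charges equal its misses. The next lemma is a subspace version of the classical fact that pages need only be fetched on demand \citep{mattson}.

\begin{lemma}\label{le:lazy}
Given a plan $R$, define its \emph{lazy version} by $S_\emptyset=0$ and $S_{vx}=D_x(S_v+L_x)\cap R_{vx}$. This is a subspace policy contained in $R$, and it is monotone in $R$. Along any finite task string, its total misses are at most $\dim R_\emptyset$ plus the total charges of $R$.
\end{lemma}
\begin{proof}
Only the last claim needs proof. Put $S^+=S_v+L_x$ and $R^+=R_v+L_x+F_x^\top R_{vx}$. Then $S_{vx}$ is the kernel of the map $R_{vx}\to R^+/S^+$ induced by $F_x^\top$. Hence
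$$\dim R_{vx}-\dim S_{vx}\le\dim R^+-\dim S^+=\dim R_v-\dim S_v+\gamma_{v,x}(R)-\mu_x(S_v).$$
Sum along the string, and use that the final difference of dimensions is nonnegative.
\end{proof}

The same construction can be started from the zero subspace at any later time.

\subsection{Linearization}

In the next two theorems, informations and regrets are computed with the task sequence held fixed.

\begin{theorem}\label{th:linear}
{\bf (linearization)} Fix the task matrices and $\epsilon>0$. There are $T$ and $\sigma_0>0$ such that, for every $\sigma<\sigma_0$ and every agent, some graded policy satisfies
$$k_t\le\frac{\I(U_t;\theta_{0:t})}{\ell}+\epsilon,\qquad \frac1n\sum_{t<n}m_t\le\frac1n\sum_{t<n}\frac{\rho_t}{\ell}+\epsilon$$
for all task sequences, all $t$, and all positive multiples $n$ of $T$. This remains true if $U_0$ depends on $\theta_0$.
\end{theorem}
\begin{proof}
Take $T\ge2d/\epsilon$ and $\eta=\epsilon/6$. We construct the policy on blocks of $T$ timesteps and reset it to zero between blocks. Fix a block that starts at time $s$, and fix the tasks that precede it. Below, $v$ ranges over task strings within the block.

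\emph{Step 1: the ordered set.} Let $\xi=(\theta_s,V_{s+1},\dots,V_{s+T})$, a standard Gaussian vector in $\R^N$ with $N=d(T+1)$. After the string $v$, the parameter is $M_v\xi$ for a matrix with $M_vM_v^\top=I$. Let $\Xi_j\subseteq\R^N$ be the span of the first $d(j+1)$ coordinates. The range of $M_v^\top$ lies in $\Xi_{|v|}$.

Run the agent from $U_s$ along every string, using the same $\xi$ and fresh label noise and agent randomness on each edge. Let $Z_v$ be its state after $v$. Let $Z_{(v,x)}=(Z_v,Y_{v,x})$, where $Y_{v,x}$ is the label it sees if task $x$ follows $v$. Order the indices by $v<(v,x)$ and $vx<(v,x)$. Then $\I(\xi;Z_a|Z_b)=0$ whenever $a<b$. Apply Lemma~\ref{le:limit} with
$$A_v=0,\qquad A_{(v,x)}=M_v^\top L_x,\qquad B_\emptyset=\Xi_0,\qquad B_{(v,x)}=B_{vx}=\Xi_{|v|}.$$
These families do not depend on the agent or the block, so neither does $\sigma_0$.

\emph{Step 2: dimensions.} The coordinates of $\hat\xi$ outside $B_a$ are independent of $(Z_a,[B_a])$, so $\ell f_a(B_a)=\I(Z_a;\hat\xi)$. For $a=(v,x)$, the projection $[A_a]$ differs from a linear function of $Y_{v,x}$ by a vector with second moment $O(\sigma^2)$. Hence $h([A_a]\,|\,Z_a)\le-\ell\dim A_a+O(1)$, while $h([A_a])=O(1)$. So $f_a(A_a)\ge\dim A_a-\eta$ for small $\sigma$. By Lemma~\ref{le:limit}, the chain rule and data processing,
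\begin{align}
\int_0^1\dim\tilde R_v(u)\,du&\le\frac{\I(Z_v;\xi)}{\ell}+\eta,\label{eq:size}\\
\int_0^1\big(\dim\tilde R_{(v,x)}(u)-\dim\tilde R_v(u)\big)\,du&\le\frac{\I(Y_{v,x};\xi|Z_v)}{\ell}+3\eta.\label{eq:charge}
\end{align}

\emph{Step 3: a plan.} For each $u$, which we suppress, let $R_v=\{w:M_v^\top w\in\tilde R_v\}$. Then $\dim R_v\le\dim\tilde R_v$. Suppose $w\in R_{vx}$. The vector $M_{vx}^\top w$ is the sum of $M_v^\top F_x^\top w$ and a copy of $G_x^\top w$ placed in coordinates outside $\Xi_{|v|}$. It lies in $\tilde R_{vx}\subseteq\tilde R_{(v,x)}\subseteq\Xi_{|v|}$. Therefore $G_x^\top w=0$ and $M_v^\top F_x^\top w\in\tilde R_{(v,x)}$.

Thus $R$ is a plan, and $M_v^\top$ embeds $(R_v+L_x+F_x^\top R_{vx})/R_v$ in $\tilde R_{(v,x)}/\tilde R_v$. The charge $\gamma_{v,x}(R)$ is then at most the integrand in \eqref{eq:charge}. By Lemma~\ref{le:lazy}, the lazy versions of the plans $R(u)$ form a graded policy. Its size is bounded by \eqref{eq:size}. Its misses over the block total at most $d$ plus the sum of the bounds \eqref{eq:charge}.

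\emph{Step 4: conclusion.} Let $t=s+|v|$. Given $\theta_{0:t}$, the state $U_t$ is independent of $\xi$, so $\I(Z_v;\xi)\le\I(U_t;\theta_{0:t})$. Also $\I(Y_{v,x};\xi|Z_v)\le\rho_t$ by \eqref{eq:regret}. Finally, $d/T+3\eta\le\epsilon$.
\end{proof}

Step 4 is where log-loss matters. It makes the agent pay in regret for every nat that a label teaches it.

\subsection{Implementation with Finitely Many States}

\begin{theorem}\label{th:implement}
Fix the task matrices, a graded policy and a horizon $n$. For each $\sigma$ there is an agent whose state at time $t<n$ consists of the past tasks and an estimate $\hat\theta_t$. Given the tasks, $\hat\theta_t$ takes at most $(3\ell)^de^{\ell k_t}$ values, and $\rho_t\le\ell m_t+O(1)$. The implied constant does not depend on $\sigma$.
\end{theorem}
\begin{proof}
For each string $v$, choose an orthonormal basis $(e_i)$ and exponents $a_i\in[0,1]$ with $S_v(u)=\mathrm{span}\{e_i:a_i\ge u\}$. Then $\sum_ia_i=k_t$. The agent keeps each $e_i^\top\hat\theta_t$ in $\sigma^{a_i}\mathbb Z\cap[-\ell,\ell]$, which gives the stated number of values. Starting from $\hat\theta_0=0$, it maintains
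$$\|e_i^\top(\theta_t-\hat\theta_t)\|_{L^2}=O(\sigma^{a_i}).$$

To update, let $e$ be a basis vector for $vx$, with exponent $a$. If $a=0$, store $0$. Otherwise $e\in D_x(S_v(a)+L_x)$. So $G_x^\top e=0$, and $F_x^\top e=w+\Phi_x^\top c$ for some $w\in S_v(a)$ and $c\in\R^q$. Then $w^\top\hat\theta_t+c^\top Y_{t+1}$ estimates $e^\top\theta_{t+1}$ with error $O(\sigma^a)$. Clip this number to $[-\ell,\ell]$ and round it toward zero on the grid. Since $e^\top\theta_{t+1}$ is standard Gaussian, clipping adds at most $e^{-\ell^2/4}=O(\sigma)$ to the error. Rounding adds at most $\sigma^a$.

To predict on task $x$, choose an orthonormal basis $(c_j)$ of $\R^q$ and exponents $b_j\in[0,1]$ with
$$\{c:\Phi_x^\top c\in S_v(u)\}=\mathrm{span}\{c_j:b_j\ge u\}.$$
This subspace has codimension $\mu_x(S_v(u))$, so $\sum_j(1-b_j)=m_t$. Predict the coordinates $c_j^\top Y_{t+1}$ as independent Gaussians with means $c_j^\top\Phi_x\hat\theta_t$ and standard deviations $\sigma^{b_j}$. Their actual errors are $O(\sigma^{b_j})$ in $L^2$. Hence $\rho_t\le\ell\sum_j(1-b_j)+O(1)$.
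\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
For $\beta\in(0,1)$, replace $S(u)$ by $S(u/\beta)$ when $u\le\beta$ and by $0$ otherwise. This multiplies sizes by $\beta$ and adds at most $(1-\beta)d$ to misses. So $\cR(k)\le\cR(\beta k)\le\cR(k)+(1-\beta)d$, and $\cR$ is continuous on $(0,\infty)$. The same holds for $\cR_{\rm phys}$.

For the lower bound, average Theorem~\ref{th:linear} over task sequences and use $\I(U_t;\theta_{0:t}|X_{0:t-1})\le\I(U_t;H_t)$. For small $\sigma$, this gives $\Regret/\ell\ge\cR(k+\epsilon)-\epsilon$. Under the physical constraint, $\I(U_t;\theta_{0:t})\le k\ell$ on every task sequence, so the same bound holds with $\cR_{\rm phys}$.

For the upper bound, let $\epsilon<k/2$. Choose a graded policy and a horizon $n$ over which its average expected size is at most $k-\epsilon$ and its average expected misses are at most $\cR(k-2\epsilon)+\epsilon$. The agent predicts from the prior for a uniformly random number of timesteps in $\{0,\dots,n-1\}$. It then runs the agent of Theorem~\ref{th:implement}, restarting every $n$ timesteps. By stationarity, all runs have the same law. The position within the cycle is uniform at every time, so
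$$\Ent(U_t)\le(k-\epsilon)\ell+d\ln(3\ell)+O(1)\le k\ell$$
for small $\sigma$. Also $\Regret\le(\cR(k-2\epsilon)+\epsilon)\ell+O(1)$. If we start instead from a nearly optimal policy for $\cR_{\rm phys}(k-2\epsilon)$, the same expression bounds the logarithm of the number of states. Let $\epsilon\to0$.
\end{proof}

\subsection{Actions with Delayed Consequences}\label{sec:control}

Suppose now that the agent draws a control $\alpha_t$ from a finite set jointly with $U_{t+1}$. The next task is drawn from a fixed transition kernel given $(X_t,\alpha_t)$, and $X_0$ is independent of the parameter. The agent can then seek out some tasks and avoid others, depending on the labels it has seen. For a static parameter, linear agents still suffice.

\begin{theorem}\label{th:control}
Fix such an environment with a static parameter, and fix $\epsilon>0$. For all small enough $\sigma$, every agent has a counterpart that implements randomly drawn subspace policies and whose controls never depend on labels. For every $t$, the counterpart induces the same law of $(X_t,\alpha_t)$, and its state has entropy at most $\I(U_t;\theta)+\epsilon\ell$. Its average regret is at most $\Regret+\epsilon\ell$.
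\end{theorem}

The proof is in Appendix~\ref{app:control}. Any additional reward that depends on $(X_t,\alpha_t)$ has the same expectation for both agents.

\begin{summary}
\begin{itemize}
\item At low noise, the information in an ordered collection of agent states is reproduced to first order by a {\bf chain of subspace families}.
\item Under log-loss, these families can be followed {\bf lazily}, using only what the labels reveal.
\item The result is an agent that stores linear functions of the parameter at {\bf mixed precisions}.
\end{itemize}
\end{summary}

\section{What to Remember}\label{sec:target}

We return to stationary tasks that the agent does not control, and we study $\cR$.

\subsection{A Canonical Learning Target}

Attach a price $\lambda\ge0$ to holding one dimension for one timestep. For a plan with $R_\emptyset=0$, let
$$J^\lambda_n(R)=\E\sum_{t<n}\big(\gamma_{X_{0:t-1},X_t}(R)+\lambda\dim R_t\big).$$
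This cost takes finitely many values. By Lemma~\ref{le:lazy}, its minimum $J^*_n(\lambda)$ is attained by a subspace policy. Restarting shows that $J_n^*$ is subadditive in $n$, so
$$g(\lambda)=\lim_{n\to\infty}J_n^*(\lambda)/n=\inf_nJ_n^*(\lambda)/n$$
exists. The function $g$ is concave, nondecreasing and $d$-Lipschitz, with values in $[0,d]$.

The next proof uses the lattice method of \citet{topkis}. The nested structure it produces is analogous to the filtration of \citet{hn} and to the stack algorithms of \citet{mattson}.

\begin{theorem}\label{th:target}
{\bf (nested targets)} For any stationary task process, there are subspace policies $(S^\lambda:\lambda\ge0)$ with the following properties.
\begin{enumerate}
\item If $\lambda'\ge\lambda$, then $S_v^{\lambda'}\subseteq S_v^\lambda$ for every task string $v$.
\item For every horizon $n$, $J_n^\lambda(S^\lambda)\le J_n^*(\lambda)+d$.
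\item For every $k>0$,
$$\cR(k)=\max_{\lambda\ge0}\big(g(\lambda)-\lambda k\big).$$
This value is approached by graded policies that keep some $S^{\lambda'}$ at full precision and some $S^\lambda\supseteq S^{\lambda'}$ at a single lower precision, with $\lambda$ and $\lambda'$ arbitrarily close.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\Lambda_n$ be the set of plans that vanish at the empty string and at all strings of length at least $n$. It is closed under sums and intersections. The map $R\mapsto R_v+L_x+F_x^\top R_{vx}$ preserves sums, and it sends $R\cap R'$ into the intersection of the two images. Hence
$$J_n^\lambda(R+R')+J_n^\lambda(R\cap R')\le J_n^\lambda(R)+J_n^\lambda(R').$$
The minimizers in $\Lambda_n$ are therefore closed under intersection, and there is a smallest one, $S^{\lambda,n}$. Its lazy version is a minimizer contained in it, and so equals it. Thus $S^{\lambda,n}$ is a subspace policy.

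Let $\lambda'\ge\lambda$ and $n'\le n$. Put $R=S^{\lambda,n}$ and $R'=S^{\lambda',n'}$. On $\Lambda_{n'}$, the costs $J_n^\lambda$ and $J_{n'}^\lambda$ differ by a constant. Therefore
$$J_{n'}^{\lambda'}(R\cap R')-J_{n'}^{\lambda'}(R')\le J_n^\lambda(R\cap R')-J_n^\lambda(R')\le J_n^\lambda(R)-J_n^\lambda(R+R')\le0.$$
By minimality, $R'\subseteq R$. In particular, $S_v^{\lambda,n}$ increases with $n$ and is eventually constant. Its limit $S^\lambda_v$ defines a subspace policy that satisfies the first property.

Given $n$, choose $n''>n$ such that $R=S^{\lambda,n''}$ agrees with $S^\lambda$ up to time $n$. Consider the policy that follows $S^{\lambda,n}$ until time $n$ and then follows $R$ lazily from zero. By Lemma~\ref{le:lazy}, its cost is at most $J_n^*(\lambda)+d+J_{n''}^\lambda(R)-J_n^\lambda(R)$. That cost is at least $J_{n''}^\lambda(R)$, which proves the second property.

Every graded policy has $\bar m+\lambda\bar k\ge g(\lambda)$, so $\cR(k)\ge g(\lambda)-\lambda k$. For the reverse inequality, let $k^{(n)}$ and $m^{(n)}$ be the expected $n$-step average size and misses of $S^\lambda$. Then $m^{(n)}+\lambda k^{(n)}\to g(\lambda)$, while $m^{(n)}+\lambda'k^{(n)}\ge g(\lambda')$ for all $\lambda'$. If $g$ is differentiable at $\lambda>0$, it follows that
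$$k^{(n)}\to g'(\lambda),\qquad m^{(n)}\to g(\lambda)-\lambda g'(\lambda).$$
Let $\lambda^*$ maximize $g(\lambda)-\lambda k$. If $\lambda^*>0$, take points of differentiability $\lambda<\lambda^*<\lambda'$. Then $k=\beta g'(\lambda)+(1-\beta)g'(\lambda')$ for some $\beta\in[0,1]$. Use $S^\lambda$ for $u\le\beta$ and $S^{\lambda'}$ for $u>\beta$. This graded policy has $\bar k=k$, and $\bar m\to g(\lambda^*)-\lambda^*k$ as $\lambda,\lambda'\to\lambda^*$. If $\lambda^*=0$, use $S^{\lambda'}$ alone. It has $\bar k\le k$ and $\bar m\le g(\lambda')$, which tends to $g(0)$.
\end{proof}

The projection of $\theta_t$ onto $S_t^\lambda$ is a time-varying learning target in the sense of \citet{kumar}. It is determined by the environment and the price of capacity. Borrowing a term from \citet{liu}, we may call $\sup\{\lambda:w\in S_t^\lambda\}$ the \emph{durability} of the knowledge $w^\top\theta_t$. Agents of all sizes can use this one ranking and differ only in where they cut it off.

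When the tasks form a Markov chain, dynamic programming gives $J_n^*(\lambda)=\E[Q_n(X_0,0)]$, where $Q_0=0$ and
$$Q_{n+1}(x,S)=\underbrace{\lambda\dim S}_{\text{capacity}}+\underbrace{\mu_x(S)}_{\text{regret}}+\min_{S'\subseteq D_x(S+L_x)}\E[Q_n(X_1,S')\,|\,X_0=x].$$
By Lemma~\ref{le:lazy} and the Markov property, every block of $n$ timesteps costs at least $J_n^*(\lambda)-d$ in expectation. So $n$ iterations determine $g(\lambda)$ to within $d/n$.

\subsection{Learning Curves Bound Persistent Regret}

Let $K_t^j$ be the subspace known at time $t$ to a policy that starts from zero at time $\max(t-j,0)$ and keeps everything. For fixed $j$, the sequence $(K_t^j)$ is a subspace policy. It describes retraining on a sliding window of length $j$. For $t\ge j$, define
$$\delta_j=\E[\mu_{X_t}(K_t^j)],\qquad r_n=\sum_{j<n}\delta_j,\qquad \cR_{\rm curve}(k)=\sup_{n\ge1}\frac{r_n-k}{n}.$$
The nonincreasing sequence $(\delta_j)$ is the learning curve of a learner with no capacity constraint.

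\begin{theorem}\label{th:curve}
Let $c=e/(e-1)$. For any stationary task process and $k>0$,
$$\cR_{\rm curve}(k)\le\cR(k)\le c\,\cR_{\rm curve}(k/c).$$
The first inequality is an equality if the tasks follow a fixed cyclic schedule with a uniformly random phase.
\end{theorem}

The upper bound uses only sliding windows, randomized as in \citet{kmmo}. The periodic case combines the rule of \citet{vmin} for variable-size caches with the shortest-span bases of trellis theory \citep{ks}.

\begin{proof}
Take a subspace policy, and follow it lazily from zero at time $s$. The lazy version knows no more than a policy that keeps everything from time $s$ on. By Lemma~\ref{le:lazy},
$$\E\dim S_s+\E\sum_{t=s}^{s+n-1}\mu_{X_t}(S_t)\ge r_n.$$
Averaging over $s$ and $u$ gives $\bar k+n\bar m\ge r_n$ for every graded policy. This is the lower bound.

Since $F_x^\top$ is injective on $\ker G_x^\top$, we have $\dim D_x(S)\le\dim S$, and so $\E\dim K_t^j\le r_j$. Let $r(y)$ interpolate $(r_n)$ linearly. The window of length $\lfloor y\rfloor$ shows that $g(\lambda)\le r'(y)+\lambda r(y)$ for almost all $y>0$. Hence, for $\lambda>0$,
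$$g(\lambda)\le\int_0^{1/\lambda}\frac{\lambda e^{\lambda y}}{e-1}\big(r'(y)+\lambda r(y)\big)\,dy=c\,\lambda\,r(1/\lambda).$$
Theorem~\ref{th:target} gives $\cR(k)\le c\sup_{y>0}(r(y)-k/c)/y$. This ratio increases on $(0,1]$ and is monotone between consecutive integers, which yields the upper bound.

For a cyclic schedule, all future tasks are known after one period. Fix $n$. At each sufficiently late time $t$, choose a basis of $L_{X_t}\cap K_t^n$ adapted to the increasing subspaces $L_{X_t}\cap K_t^j$. On average, $\delta_{j-1}-\delta_j$ basis vectors first appear at index $j$. For such a vector $w_t$, the definition of $K_t^j$ supplies vectors $w_{t-j}=0,w_{t-j+1},\dots,w_t$ with $w_{i+1}\in D_{X_i}(\R w_i+L_{X_i})$. This chain occupies at most one dimension for $j$ timesteps.

At each time, keep the span of the current vectors of all chains. This is a subspace policy. Its miss rate is at most $\delta_n$, and its average size is at most
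$$s_n=\sum_{j=1}^nj(\delta_{j-1}-\delta_j)=r_n-n\delta_n.$$
The line $k\mapsto(r_n-k)/n$ passes through $(s_{n-1},\delta_{n-1})$ and $(s_n,\delta_n)$. Since $g(\lambda)\le\delta_j+\lambda s_j$ for all $j\ge0$, Theorem~\ref{th:target} gives $\cR(k)\le(r_n-k)/n$ on $[s_{n-1},s_n]$. If $k\ge\sup_ns_n$, then $\cR(k)\le\lim_n\delta_n\le\cR_{\rm curve}(k)$.
\end{proof}

\begin{summary}
\begin{itemize}
\item Each price of capacity determines a {\bf canonical learning target}. These targets are nested, and tracking them approaches $\cR$.
\item For Markov tasks, $\cR$ follows from a {\bf Bellman recursion} on subspaces.
\item The {\bf learning curve} determines $\cR$ up to a factor $e/(e-1)$ in both coordinates, and exactly for cyclic schedules.
\end{itemize}
\end{summary}

\section{Case Studies}\label{sec:cases}

\subsection{Converging Versus Tracking}

Let the parameter be static. A convergent agent ends up with a fixed summary $\chi$ of $\theta$ and predicts from $(\chi,X_t)$. We give it any such summary at the outset, independent of the tasks and subject to $\I(\chi;\theta)\le k\ell$. Define
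$$\cR_{\rm fix}(k)=\max_{\lambda\ge0}\Big(\min_S\big(\E[\mu_{X_0}(S)]+\lambda\dim S\big)-\lambda k\Big).$$
Following a constant plan lazily shows that $\cR\le\cR_{\rm fix}$. For iid tasks, $S_t$ is independent of $X_t$, so equality holds.

The regret of a convergent agent depends on the task process only through its marginal law. Applying Theorem~\ref{th:linear} to iid tasks with that marginal shows that this regret is at least $(\cR_{\rm fix}(k)-o(1))\ell$. This special case is a form of the entropic Brascamp--Lieb inequality \citep{cce}. A quantized projection of $\theta$ onto one of two subspaces, chosen at random, attains the bound.

Perpetual adaptation therefore pays at first order exactly when $\cR(k)<\cR_{\rm fix}(k)$. Equivalently, it pays exactly when replacing the task stream by iid draws from its marginal would raise the first-order optimal regret.

\begin{example}
{\bf (walk on a ring)} There are $d$ tasks on a cycle, $L_x$ is the $x$th coordinate axis, and the tasks follow a stationary simple random walk. For integers $2\le k\le d/2$,
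$$\cR(k)=1/k,\qquad \cR_{\rm fix}(k)=1-k/d.$$
\end{example}

The second formula holds because a subspace of dimension $j$ contains at most $j$ axes. For the first, keep each coordinate until the walk is at distance $k$ from it. By the gambler's ruin formulas, each visit leads to an expected holding time of $k$ and to a later miss with probability $1/k$. So $\cR(k)\le1/k$.

Conversely, $J_n^\lambda$ is invariant under invertible diagonal maps, and hence so is its smallest minimizer. That policy thus stores coordinate subspaces. After each visit to a task, it either drops the coordinate at once or holds it until a stopping time. Let $\lambda=1/k^2$, and for displacements $0\le j\le d$ put
$$\varphi(j)=1-\big(k-\min(j,d-j)\big)_+^2/k^2.$$
Then $\varphi(0)=\varphi(d)=0$, $\varphi\le1$, and $\varphi(j)\le\lambda+\frac12(\varphi(j-1)+\varphi(j+1))$ for $0<j<d$. By optional stopping, each excursion costs at least $\min(1,\lambda+\varphi(1))=2/k$ in expectation. One excursion begins per timestep, and cutting off the unfinished ones at the horizon saves at most $d$. Hence $g(\lambda)\ge2/k$, and $\cR(k)\ge1/k$.

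When tasks share features, temporal correlation alone need not favor tracking.

\begin{example}
{\bf (shared features)} There are $n>d\ge2$ tasks with one feature vector each, and any $d$ of these vectors are linearly independent. A task repeats with probability $p\ge1/n$ and is otherwise replaced by another chosen uniformly. For $0<k<d$, tracking beats converging at first order if and only if $p>1/d$.
\end{example}

A subspace of dimension $1\le j<d$ contains at most $j$ of the features. It contains the next one with probability at most $p+(j-1)(1-p)/(d-1)$. Intermediate dimensions therefore do no better than a mixture of dimensions $1$ and $d$. Keeping nothing, the last label, or everything gives
$$g(\lambda)=\min\{1,\ 1-p+\lambda,\ \lambda d\}.$$
The middle term is strictly smallest for some $\lambda$ exactly when $p>1/d$. In that case, $\cR$ interpolates $(0,1)$, $(1,1-p)$ and $(d,0)$ linearly. Otherwise, $\cR(k)=\cR_{\rm fix}(k)=1-k/d$.

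\subsection{Consolidation Versus Replay}

\begin{example}
{\bf (running sum)} The tasks cycle through the $d$ coordinates of the parameter and then their sum. The parameter is redrawn after each cycle. Then $\cR(k)=1-k/d$ for $k\le d/(d+1)$, and $\cR_{\rm phys}(k)=1-k/(d+1)$ for $k\le1$.
\end{example}

The first $d$ tasks of a cycle are always missed. Predicting the sum requires a nonzero subspace at $d$ of the $d+1$ times, and the running sum suffices. Both formulas follow. One stored number attains the unconstrained miss rate, whereas a buffer of raw labels must hold all $d$ of them. The example also shows that physical capacity and information capacity can differ at first order.

\begin{summary}
\begin{itemize}
\item With a static parameter, {\bf perpetual adaptation} pays at first order exactly when making the tasks iid would hurt.
\item With shared features, convergence can remain optimal until temporal correlation crosses a {\bf threshold}.
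\item The best thing to store can be a {\bf combination of labels} that no single task has revealed.
\end{itemize}
\end{summary}

\section{Conclusion}

\textbf{Summary.} We solved the capacity-constrained objective of \citet{kumar} to first order at low noise, for Gaussian linear regression under log-loss with finitely many known tasks. At this order, nonlinear codes offer no advantage, and optimal regret is given by a paging problem over subspaces. Under an information constraint, an agent should track a canonical learning target that grows with its capacity.

\textbf{Future Research.} We gave no rate of convergence in $\sigma$, and we did not bound the computation needed to find an optimal policy. Our proofs also rely on tasks being cheap to describe. When inputs cost as much to store as labels, an agent must also pay to remember which subspace it knows. We do not know whether a similar characterization holds in that case, or for nonlinear models.

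\appendix

\section{Proof of Lemma~\ref{le:limit}}\label{app:limit}

Implied constants below depend only on $\kappa$ and the subspaces involved. The density of $\hat\xi$ is at most $\kappa$ times that of $\mathcal N(0,(1+\sigma^2)I)$. So each $[S]$ has bounded density on $S$ and bounded second moment, and $h([S])=O(1)$.

Let $S\subseteq S'$, and let $S''$ be the orthogonal complement of $S$ in $S'$. Then $\ell(f_a(S')-f_a(S))=\I(Z_a;[S'']\,|\,[S])$. Given $(Z_a,\xi,[S])$, the vector $[S'']$ is Gaussian with covariance $\sigma^2I$ on $S''$. Hence
$$0\le\I(Z_a;[S'']\,|\,[S])\le h([S''])-h([S'']\,|\,Z_a,\xi,[S])=\ell\dim S''+O(1).$$
So \eqref{eq:adm1} holds up to $O(1/\ell)$.

For $a<b$, the chain rule gives
$$\I(Z_a;[S]\,|\,[S\cap S'])\le\I([S'];[S]\,|\,[S\cap S'])+\I(Z_b;[S]\,|\,[S'])+\I(Z_a;[S]\,|\,[S'],Z_b).$$
The first term on the right is $h([S])+h([S'])-h([S+S'])-h([S\cap S'])$ plus the logarithm of a fixed nonzero Jacobian. It is therefore $O(1)$. The second term is $\ell(f_b(S+S')-f_b(S'))$. The third is at most $\I(Z_a;\hat\xi|Z_b)\le\I(Z_a;\xi|Z_b)\le\kappa$. So \eqref{eq:adm2} also holds up to $O(1/\ell)$.

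Suppose that along a sequence of instances with $\sigma\to0$, the vector $z(A,B)$ stays at sup-norm distance more than $\eta$ from $\Pi(A,B)$. Each value $f_a(S)$ is bounded along the sequence. By Tychonoff's theorem, the collections $(f_a)$ have a cluster point under pointwise convergence. Each instance of \eqref{eq:adm1} and \eqref{eq:adm2} involves finitely many values, so the cluster point is admissible. Its vector $z(A,B)$ is at distance at least $\eta$ from $\Pi(A,B)$. This contradicts Lemma~\ref{le:polytope}.

Thus, for small $\sigma$, the vector $z(A,B)$ is within $\eta$ of a point of $\Pi(A,B)$. Represent that point by a chain of families, using Lemma~\ref{le:polytope}. Place the families in decreasing order on consecutive left-open intervals of $(0,1]$ whose lengths are their weights. This defines $\tilde R(u)$. \qed

\section{Proof of Theorem~\ref{th:control}}\label{app:control}

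Fix $T$ and $\eta>0$, and consider a block that starts at time $s$. Run the agent from $U_s$ along every task string, as in the proof of Theorem~\ref{th:linear}, and record the control it chooses on each edge. Let $\Omega$ consist of $X_s$ and this table of controls. It takes at most $M$ values, where $M$ does not depend on $\sigma$, $s$ or the agent. Generate a task string $\mathbf X$ from $X_s$ using the table and the transition kernel. The run along $\mathbf X$ has the law of the actual interaction. Given $\Omega$, the string $\mathbf X$ is independent of $\theta$ and all the $Z_a$.

Call a value $\omega$ of $\Omega$ \emph{common} if its probability is at least $\eta/M$. Condition on a common value. The density of $\theta$ and the second moments of the label noises grow by a factor of at most $M/\eta$. For $a<b$, we have $\I(\theta;Z_a|Z_b,\Omega)\le\I(\theta;Z_a|Z_b)+\Ent(\Omega)\le\ln M$. Hence $\I(\theta;Z_a|Z_b,\Omega=\omega)\le(M/\eta)\ln M$.

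So Lemma~\ref{le:limit} applies under the conditional law. We use it with $\xi=\theta$, $M_v=I$, $A_v=0$, $A_{(v,x)}=L_x$ and $B_a=\R^d$. Steps 2 and 3 of the proof of Theorem~\ref{th:linear} then give a graded policy for each common $\omega$. It obeys \eqref{eq:size} and \eqref{eq:charge} with all informations conditioned on $\Omega=\omega$. The other values of $\Omega$ have total probability at most $\eta$, and for them we keep nothing.

Averaging over $(\Omega,\mathbf X)$, and summing over the block in the second inequality,
$$\E[k_t]\le\frac{\I(U_t;\theta|\Omega,\mathbf X)}{\ell}+\eta,\qquad \sum_t\E[m_t]\le d+\sum_t\left(\frac{\I(Y_{t+1};\theta|U_t,\Omega,\mathbf X)}{\ell}+(3+d)\eta\right).$$
Conditioning on $(\Omega,\mathbf X)$ changes a mutual information by at most $\Ent(\Omega,\mathbf X)=O(1)$. The two informations are therefore at most $\I(U_t;\theta)+O(1)$ and, by \eqref{eq:regret}, $\rho_t+O(1)$.

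At the start of each block, the counterpart draws $\Omega$ from its conditional law given the current task, and it draws $u$ uniformly from $(0,1]$. It takes its controls from the table. By induction on blocks, $(X_t,\alpha_t)$ has the original law at every time.

The pair $(\Omega,u)$ selects a subspace policy for the block. There are finitely many possible tables of dimensions and misses on a block. Fix one representative policy for each such table, and implement the matching representative by Theorem~\ref{th:implement}. The constants are then uniform. The table of controls, the index of the representative and the tasks within the block take $O(1)$ nats to store.

The counterpart's state thus has entropy at most $\I(U_t;\theta)+\eta\ell+O(\ln\ell)$. Its average regret is at most $\Regret+(d/T+(3+d)\eta)\ell+O(1)$. Choose $T$ large and $\eta$ small, and then take $\sigma$ small. \qed

\end{document}
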